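# Sample Sizes Determine Convergence Rates: The Complexity of Smooth Nonconvex Optimization under Every Sampling Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratification, importance sampling and cheap surrogates all lower the cost of estimating a gradient. Their effect on the optimal cost of optimization has so far been determined one model at a time. This paper gives a single formula for smooth nonconvex problems. Fix any sampling design with any costs, and any seminorm bounds on the dispersion of the gradients. Let $n(r,\varepsilon)$ be the cost of estimating, to accuracy $\varepsilon$, the change in the mean gradient over a distance $r$. After one initial estimate, the optimal cost of finding an $\varepsilon$-stationary point is $(\Delta/\varepsilon)\sup_r n(r,\varepsilon)/r$, up to logarithmic factors in cost and accuracy, where $\Delta$ is the initial gap. The main step is a lifting theorem: every lower bound for estimating a mean yields a lower bound for all randomized optimization methods. The same holds under the Polyak–Łojasiewicz condition. As applications, we determine the complexity up to constant factors for stratified data, for losses that vary continuously with the data, and for gradients of adjustable precision.

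**Key words:** Stochastic Gradient Method, Oracle Complexity, Variance Reduction, Stratified Sampling, Nonconvex Optimization

## 1 Introduction

A stochastic gradient method estimates a population mean at every iteration. Sampling theory offers many ways of doing this cheaply, and one would like to know how much of the saving carries over to optimization.

Chen, Chen, Chai, Bian and Li [1] asked this question for data divided into $C$ classes. They bounded the error of mini-batch SGD by the variance of its gradient estimator. They also proposed SSAG, which stores one gradient per class, and claimed a linear rate independent of the data size $N$. That claim fails when there is variance within the classes (Section 6). The underlying question remains: given a way of sampling the data and some knowledge of how the gradients vary, what is the best rate of any method?

For nonconvex objectives, the answer is known in several models, including bounded variance [2], mean-square smoothness [2, 3, 4] and individual smoothness [5]. Each lower bound uses a noise distribution built for its own model.

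This paper answers the question for all designs and all dispersion bounds at once. Let the objective be $L$-smooth with initial gap $\Delta$. Up to logarithmic factors, the cost of reaching gradient norm $\varepsilon$ is

$$
n(*,\varepsilon)+\frac{\Delta}{\varepsilon}\ \sup_{\varepsilon/L\le r\le \Delta/\varepsilon}\frac{n(r,\varepsilon)}{r}. \tag{1}
$$

Here $n(*,\varepsilon)$ is the cost of estimating the initial gradient, and $n(r,\varepsilon)$ is the cost of estimating a gradient difference at distance $r$. Both are defined by estimation problems in which no function appears. A descent path has length about $\Delta/\varepsilon$, and the formula charges each unit of length at the price of the most expensive scale.

The contributions are the following.

- A lifting theorem turns any hard mean estimation problem into a hard optimization problem. It assumes nothing about the form of the hard distribution or of the best estimator.
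- One algorithm, with a logarithmic number of reference points, matches the resulting bound in every model. This proves (1) and its analogue under the Polyak–Łojasiewicz (PL) condition.
- The formula gives the optimal complexity for stratified data, with the between-class and within-class contributions separated, and for three other families of models.

Section 2 defines the model and the algorithm, and Section 3 reviews earlier work. Sections 4 and 5 state the theorems, and Section 6 applies them. Section 7 discusses their limits and Section 8 concludes. The proofs are in the Appendix. Throughout, $c$ and $K$ denote small and large positive universal constants.

## 2 The DSG algorithm

The objective is

$$
J(W)=\sum_{i=1}^N p_iJ_i(W),\qquad W\in\mathbb R^d,
$$

where the $J_i$ are continuously differentiable and the known weights $p_i\ge0$ sum to one. A component of weight zero serves as a surrogate. The dimension $d$ is arbitrary.

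A **field** is a tuple $g=(g_1,\dots,g_N)$ of vectors in a Euclidean space. Its mean is $\bar g=\sum_ip_ig_i$. We write $G(W)=(\nabla J_i(W))_i$.

**Designs.** A design is a finite set of actions. Each action has a positive integer cost and a probability distribution on subsets of $\{1,\dots,N\}$. In one call, a method names an action and two points $W,W'$. The oracle independently draws a subset $S$, and returns $S$ and the gradients $\nabla J_i(W),\nabla J_i(W')$ for $i\in S$. We assume that every index can be drawn.

Uniform, stratified, cluster and importance sampling are designs. So is *free access*, in which the method picks one index at unit cost. Up to a factor of two, free access is the usual incremental gradient oracle.

**Dispersions.** A dispersion $\nu$ is a seminorm on the fields of each dimension that vanishes on constant fields and satisfies

$$
\nu\big((Ag_i)_i\big)\le\|A\|\,\nu(g)
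$$

for every linear map $A$ between Euclidean spaces. It is **quadratic** if $\nu(g\oplus g')^2\le\nu(g)^2+\nu(g')^2$, where $\oplus$ concatenates the vectors.

The standard deviation, the within-class standard deviation, the largest deviation from the mean and Hölder constants with respect to the data are quadratic. So is the maximum of finitely many quadratic dispersions. Central moment norms of order $\alpha\in(1,2)$ are dispersions that need not be quadratic.

A **model** consists of a design, a dispersion $\nu_*$, and dispersions $(\nu_r)_{r>0}$ such that

$$
\nu_r(g)\ \text{is nonincreasing in } r,\qquad r\,\nu_r(g)\ \text{is nondecreasing in } r. \tag{2}
$$

We will require $\nu_*\le1$ for the initial gradients and $\nu_r\le1$ for gradient differences at distance $r$. For example, $\nu_r=\mathrm{sd}/\min(\delta r,\sigma)$ combines mean-square smoothness with bounded variance.

**Sample sizes.** An estimator has access to an unknown field $g$ through the design: an action returns $S$ and $(g_i)_{i\in S}$. It may be adaptive and nonlinear. Call a field *$(r,\eta)$-admissible* if

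$$
\nu_r(g)\le1,\qquad \|\bar g\|\le8\eta .
$$

For $r>0$ or $r=*$, the **sample size** $n(r,\eta)$ is the least budget with which, in every dimension, some estimator finds the mean of every admissible field to within $\eta$ with probability at least $3/4$. It is a finite positive integer.

Budgets bound the cost of every run. The random choices of methods and estimators take finitely many values, so questions of measurability do not arise.

**The algorithm.** DSG (Dyadic Survey Gradient) takes normalized steps of length $h$ and uses one estimator for each scale $r_j=2^jh$.

> **Algorithm 1: DSG**
>
> Parameters: a step length $h$, a power of two $T\ge2$, and estimators $\mathrm{Est}_*$ and $\mathrm{Est}_j$ for $0\le j<\log_2T$.
>
> 1. Set $W^0=0$ and $v^0=\mathrm{Est}_*(G(W^0))$.
> 2. For $t=1,\dots,T-1$:
>    - Set $W^t=W^{t-1}-h\,v^{t-1}/\|v^{t-1}\|$, reading $0/0$ as $0$.
>    - Let $2^j$ be the largest power of two dividing $t$.
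>    - Set $v^t=v^{t-2^j}+\mathrm{Est}_j\big(G(W^t)-G(W^{t-2^j})\big)$.
> 3. Output $\hat W=W^\tau$, where $\tau$ is uniform among the $T/2$ indices with the smallest $\|v^t\|$.

The recursion needs only $O(\log T)$ reference points at any time. The estimator $\mathrm{Est}_j$ is used $T/2^{j+1}$ times.

## 3 Related Work

### 3.1 Full and stochastic gradient descent

Gradient descent finds an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon^2)$ steps. Carmon, Duchi, Hinder and Sidford [6] proved this optimal using a chain function, whose directions are revealed one at a time. Yue, Fang and Lin [7] treated the PL case.

Arjevani et al. [2] proved lower bounds of order $\varepsilon^{-4}$ under bounded variance and $\varepsilon^{-3}$ with mean-square smoothness in addition. Their noise hides the next direction except on a rare event. We use the chain principle, and we take from [2] a smooth switch that confines the noise to the front of the chain.

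### 3.2 SARAH, SPIDER and nested variance reduction

SARAH [8] and SPIDER [3] update a gradient estimate by sampled differences. SNVRG [9] uses nested reference points, and Arora et al. [10] arrange the differences in a binary tree. DSG is this known scheme with arbitrary estimators in place of mini-batches. The new assertion is that it is nearly optimal in every model.

For finite sums, the term $\sqrt N L\Delta/\varepsilon^2$ is necessary under mean-square smoothness [3, 4]. Peng, Tang and Jia [5] recently closed the gaps under individual smoothness, for nonconvex and PL objectives, by spreading each hidden direction weakly over the components. Theirs is the closest construction to ours. It uses one explicit distribution, whereas ours starts from an arbitrary hard one. Our amplification step is a direct product argument in the spirit of Nisan, Rudich and Saks [11] and Drucker [12].

### 3.3 Stratified methods

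Zhao and Zhang [13] stratify the mini-batches of SGD, and SSAG [1] adds a table of class gradients. Tyurin et al. [14] prove nonconvex upper bounds for a broad family of unbiased samplings.

SILAGE [15] separates similarity between classes from similarity within them. When the classes have at least $C$ members, its cost is $O(N+(CL+\delta_w\sqrt N)\Delta/\varepsilon^2)$, where $\delta_w$ is the within-class constant of Section 6.

### 3.4 Other information about the data

Jadbabaie, Makur and Shah [16] exploit smoothness of the loss in the data for strongly convex problems. Paing and Jacot [17] show that convex optimization can cost about as much as one accurate gradient when precision is sufficiently expensive.

Scaman, Even, Le Bars and Massoulié [18] relate minimax excess risk to gradient estimation error for general data-dependent oracles and strongly convex or PL objectives. This is the closest precedent for our point of view. Our theorems also determine how many separate estimation problems must be solved, and at which scale.

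## 4 General convergence result

We use the following assumptions, with $J^*=\inf J$.

- **A1)** $\nabla J$ is $L$-Lipschitz, and $J(0)-J^*\le\Delta$.
- **A2)** $\nu_*(G(0))\le1$, and $\nu_r(G(W)-G(W'))\le1$ whenever $\|W-W'\|\le r$.

**Theorem 1.** *Assume A1. Suppose that, conditionally on the past, each use of $\mathrm{Est}_j$ has expected error at most $\varepsilon_j$, and that $\mathrm{Est}_*$ has expected error at most $\varepsilon_*$. Then*

$$
E\|\nabla J(\hat W)\|\le\frac{2\Delta}{hT}+Lh+4\Big(\varepsilon_*+\sum_j\varepsilon_j\Big).
$$

*On any run in which the actual errors obey these bounds, the inequality holds without the expectation.*

This is a standard descent estimate. We use it with

$$
h=\frac{\varepsilon}{16L},\qquad \frac{512L\Delta}{\varepsilon^2}\le T<\frac{1024L\Delta}{\varepsilon^2},\qquad \varepsilon_*+\sum_j\varepsilon_j\le\frac{\varepsilon}{32}. \tag{3}
$$

The right-hand side is then at most $\varepsilon/4$.

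## 5 Complexity Analysis

### 5.1 Stationary points

Let $\mathcal T(\varepsilon)$ be the least budget with which some randomized method attains $\|\nabla J(\hat W)\|\le\varepsilon$ with probability at least $3/4$ on every problem satisfying A1 and A2. Put $\ell=\ln(L\Delta/\varepsilon^2)$ and

$$
Q(\eta)=n(*,\eta)+\frac\Delta\varepsilon\sup_{\varepsilon/L\le r\le\Delta/\varepsilon}\frac{n(r,\eta)}r .
$$

**Theorem 2 (main theorem).** *For every model, if $L\Delta/\varepsilon^2\ge K$, then*

$$
c\,Q(K\gamma\varepsilon)\ \le\ \mathcal T(\varepsilon)\ \le\ K\ell^3\,Q(c\varepsilon/\ell).
$$

*Here $\gamma=1$ if the dispersions are quadratic, and $\gamma=\sqrt{\ln Q(\varepsilon)}$ otherwise. DSG attains the upper bound.*

The constants do not depend on $N$, the design or the dispersions. If halving $\eta$ multiplies the sample sizes by a bounded factor, the two bounds differ by logarithmic factors only. For quadratic dispersions, the lower bound loses no logarithm.

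### 5.2 Linear convergence

The analysis of mini-batch SGD in [1] uses strong convexity only through the PL inequality:

- **A3)** $\|\nabla J(W)\|^2\ge2\mu\,(J(W)-J^*)$ for all $W$.

Let $\mathcal T_{\rm PL}(\zeta)$ be the least budget for attaining $J(\hat W)-J^*\le\zeta$ with probability at least $3/4$ under A1–A3. Put $\varepsilon=\sqrt{\mu\zeta}$, $R=\sqrt{\Delta/\mu}$, $\ell=\ln(L\Delta/\varepsilon^2)$ and

$$
Q_{\rm PL}(\eta)=n(*,\eta)+n(R,\eta)+\frac\varepsilon\mu\sup_{\varepsilon/L\le r\le\varepsilon/\mu}\frac{n(r,\eta)}r .
$$

**Theorem 3.** *For every model, if $L/\mu\ge K$ and $\Delta/\zeta\ge K$, then*

$$
c\,Q_{\rm PL}(K\gamma\varepsilon)\ \le\ \mathcal T_{\rm PL}(\zeta)\ \le\ K\ell^4\,Q_{\rm PL}(c\varepsilon/\ell),
$$

*where $\gamma=1$ for quadratic dispersions and $\gamma=\sqrt{\ln Q_{\rm PL}(\varepsilon)}$ otherwise.*

**Corollary 1.** *Fix $L,\mu,\Delta$ with $L/\mu\ge K$, and a family of quadratic models of arbitrary sizes $N$. The cost $\mathcal T_{\rm PL}(\zeta)$ is polylogarithmic in $1/\zeta$, uniformly over the family, if and only if $n(*,\eta)+n(R,\eta)$ is uniformly polylogarithmic in $1/\eta$.*

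*Proof.* Sample sizes are nondecreasing in $r$, so the last term of $Q_{\rm PL}(\eta)$ is at most $(L/\mu)\,n(R,\eta)$. Apply Theorem 3. ∎

## 6 Applications

In this section $L\Delta/\varepsilon^2\ge K$, and $\asymp$ means equality up to constant factors.

### 6.1 Stratified data

Take $C$ classes of equal size, $p_i=1/N$ and free access. Let $\mathrm{sd}(g)$ be the root mean square distance of the entries of $g$ from $\bar g$. Let $\mathrm{sd}_w(g)$ be their root mean square distance from their class means. Assume A1 and, for all $W,W'$,

$$
\begin{gathered}
\mathrm{sd}\big(G(W)-G(W')\big)\le\delta\|W-W'\|,\\
\mathrm{sd}_w\big(G(W)-G(W')\big)\le\delta_w\|W-W'\|,\qquad \mathrm{sd}_w(G(W))\le\sigma ,
\end{gathered}
$$

where $0<\delta_w\le\delta\le L$ and $0<\sigma\le\infty$. The gradient variance between classes is unrestricted.

**Corollary 2.** *With $m=\min(N,\sigma^2/\varepsilon^2)$,*

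$$
\mathcal T(\varepsilon)\asymp C+m+\big(L+\delta\sqrt C+\delta_w\sqrt m\big)\frac{\Delta}{\varepsilon^2}.
$$

*Under A3 and the conditions of Theorem 3, $\mathcal T_{\rm PL}(\zeta)$ equals*

$$
C+m+\frac{L+\delta\sqrt C+\delta_w\sqrt m}{\mu},\qquad m=\min\Big(N,\frac{\sigma^2}{\mu\zeta}\Big),
$$

*up to logarithmic factors.*

Thus, when $\delta\le L$, the term $CL$ of SILAGE can be lowered to $L+\delta\sqrt C$, and no further. Its term $\delta_w\sqrt N$ is necessary.

The additive term $m$ is already forced by strongly convex quadratics with a common Hessian (Appendix B.3, Step 3). The rate claimed in Theorem 2 of [1] is therefore impossible for any method when $\sigma>0$.

### 6.2 Three other models

**Corollary 3.** *In the following statements, $N$ is sufficiently large in terms of the other parameters. Constants may depend on $q,\beta,\alpha$ and $a$.*

*(i) **Continuous dependence on the data.** Let $z_1,\dots,z_N$ be a uniform grid in $[0,1]^q$, with equal weights and free access. Suppose that every $J_i$ is $1$-smooth, that $\Delta=1$, and that $\|\nabla J_i(W)-\nabla J_j(W)\|\le\|z_i-z_j\|^\beta$ for some $\beta\in(0,1]$. Then*

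$$
\mathcal T(\varepsilon)\asymp\varepsilon^{-2-q/(q+2\beta)} .
$$

*(ii) **Adjustable precision.** Let $J=J_N$ satisfy A1, and let $\sup_W\|\nabla J_i(W)-\nabla J(W)\|\le2^{-i}$. Suppose that evaluating component $i$ costs $\lceil2^{ai}\rceil$, where $a>0$. For $\varepsilon\le1$,*

$$
\mathcal T(\varepsilon)\asymp \varepsilon^{-a}\,L\Delta/\varepsilon^2 .
$$

*(iii) **Moments of any order.** Take equal weights and uniform sampling of one index, and assume A1. For $1<\alpha\le\infty$, let $M_\alpha(g)=(\sum_ip_i\|g_i-\bar g\|^\alpha)^{1/\alpha}$ and $a=\max(2,\alpha/(\alpha-1))$. Suppose that $M_\alpha(G(W))\le\sigma$ and $M_\alpha(G(W)-G(W'))\le\delta\|W-W'\|$, where $\sigma\ge\varepsilon$ and $0<\delta\le L$. Then*

$$
\mathcal T(\varepsilon)\asymp(\sigma/\varepsilon)^a+\big(L+\delta(\sigma/\varepsilon)^{a-1}\big)\Delta/\varepsilon^2 .
$$

*Without the condition involving $\delta$, $\mathcal T(\varepsilon)\asymp(\sigma/\varepsilon)^aL\Delta/\varepsilon^2$. For $\alpha<2$, both lower bounds hold up to logarithmic factors.*

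Part (i) interpolates between the deterministic exponent $2$ and the stochastic exponent $3$. Part (ii) shows that no mixture of precisions improves on gradient descent with precision of order $\varepsilon$, in contrast to the convex case [17].

Part (iii) is mainly a check on the formula. It recovers [2] at $\alpha=2$ and the heavy-tailed exponents of [19, 20]. At $\alpha=\infty$ it covers uniformly bounded noise and individually smooth components.

## 7 Further Discussion

Theorem 2 reduces the design of methods to the design of estimators. Up to logarithms, momentum, gradient tables and adaptive step sizes cannot improve on DSG in the worst case. Function values and higher derivatives of the sampled components cannot either, because the lower-bound proof determines each sampled function on a neighbourhood of the query.

The results have the following limits.

- The hard objectives are nonconvex and their dimension grows with the parameters. Convex problems admit acceleration, and (1) does not describe them.
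- The sampled indices must be visible. Otherwise the independence used in Appendix B.3 can fail.
- The upper bound evaluates a sampled component at two points. With free access this is no restriction. For random designs that allow only one point per draw, only the lower bound is asserted.
- In general, the two bounds use different accuracies. They can be far apart at a value of $\varepsilon$ near which the sample size jumps.

## 8 Conclusion

For smooth nonconvex and PL objectives, the complexity of stochastic optimization is determined by the cost of estimating one mean at each distance scale. A sampling technique improves the optimal rate to the extent that it lowers these costs. For stratified data, this gives the optimal dependence on the number of classes and on the variation between and within them.

# Appendix

## A Proofs of Theorem 1 and the upper bounds

### A.1 Proof of Theorem 1

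Let $e_t=\|v^t-\nabla J(W^t)\|$, and let $\bar e$ be the average of $e_0,\dots,e_{T-1}$. Define $W^T$ by one more step. Smoothness gives

$$
J(W^{t+1})\le J(W^t)-h\|v^t\|+he_t+Lh^2/2 .
$$

Hence the average of the $\|v^t\|$ is at most $\Delta/(hT)+Lh/2+\bar e$. Each of the $T/2$ smallest values is at most twice the average, so

$$
\|\nabla J(\hat W)\|\le 2\Delta/(hT)+Lh+2\bar e+e_\tau .
$$

Given the run, $E\,e_\tau\le2\bar e$. The recursion writes $v^t$ as $v^0$ plus one estimate for each nonzero binary digit of $t$. Therefore $e_t\le\varepsilon_*+\sum_j\varepsilon_j$, in expectation or on the given run respectively. ∎

### A.2 A lemma on sample sizes

**Lemma 1.** *(a) The sample size $n(r,\eta)$ is nonincreasing in $\eta$. For $r>0$ it is nondecreasing in $r$, and $n(Ar,A\eta)\le n(r,\eta)$ for $A\ge1$.*

*(b) Let $B\ge\eta$, $u=1+\lceil\log_2(B/\eta)\rceil$ and $0<\omega\le1/2$. If $\nu_r(g)\le1$ and $\|\bar g\|\le B$, then $\bar g$ can be found to within $3\eta$, with probability $1-\omega$, at cost $O(u\ln(u/\omega))\,n(r,\eta)$.*

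*Proof.* (a) Monotonicity in $r$ follows from (2). If $g$ is $(r,A\eta)$-admissible or $(Ar,A\eta)$-admissible, then $g/A$ is $(r,\eta)$-admissible. The second case uses (2).

(b) Suppose that we know $v$ with $\|\bar g-v\|\le8A\eta$, where $A\ge1$. Then $(g-v)/A$ is admissible. Run the optimal estimator on it $O(\ln(u/\omega))$ times. With probability $1-\omega/u$, a majority of the outputs lie within $\eta$ of its mean.

Select an output that is within $2\eta$ of a majority of the outputs. Its error is at most $3\eta$. This yields $v'$ with $\|\bar g-v'\|\le3A\eta\le8(A/2)\eta$. Start from $v=0$ and use $A=2^{u-1},\dots,2,1$. ∎

### A.3 The upper bounds

**Theorem 2.** Use the parameters (3), with all error targets equal to $3\eta$, where $\eta\asymp\varepsilon/\ell$. The means to be estimated have norm at most $\max(\sqrt{2L\Delta},LhT)\le\varepsilon T$. Apply Lemma 1(b) with $\omega=1/(4T)$. With probability at least $3/4$ all estimates succeed, and then Theorem 1 gives $\|\nabla J(\hat W)\|\le\varepsilon/4$.

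Level $j$ is used at most $hT/r_j\le64\Delta/(\varepsilon r_j)$ times, at cost $O(\ell^2)\,n(r_j,\eta)$ each. Let $r$ be the point of $[\varepsilon/L,\Delta/\varepsilon]$ nearest to $r_j$. Then $r/16\le r_j\le32r$, so $n(r_j,\eta)\le n(r,\eta/32)$. Each level, and the initial estimate, therefore costs $O(\ell^2)\,Q(\eta/32)$. There are $O(\ell)$ levels.

**Theorem 3.** Run phases $k=0,1,\dots$ while $\Delta_k=4^{-k}\Delta$ exceeds $\zeta$. Phase $k$ runs the preceding method from the previous output, with gap $\Delta_k$ and target $\sqrt{\mu\Delta_k}$. If its estimates succeed, A3 bounds the new gap by $\Delta_k/32\le\Delta_{k+1}$.

Phase $k$ travels a distance of at most $64R\,2^{-k}$. All iterates thus have norm at most $128R$. The initial gradient of a phase starting at $W$ is obtained by estimating the means of $G(0)$ and $G(W)-G(0)$. This uses the sample sizes at $*$ and at $128R$.

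The other radii and accuracies of phase $k$ are $\sqrt{\Delta_k/\zeta}\ge1$ times those of a run with gap $\zeta$ and target $\varepsilon$. By Lemma 1(a), each phase costs $O(\ell^3)\,Q_{\rm PL}(c\varepsilon/\ell)$. This remains true when the failure probability is divided among the $O(\ell)$ phases. ∎

## B Proofs of the lower bounds

The hard function is a chain of blocks. Block $k$ is pulled towards the mean $\theta_k$ of a hard field, and block $k+1$ becomes visible only when block $k$ is near $\theta_k$. Every query is thus also a guess at $\theta_k$. To defeat many guesses, each field is assembled from independent copies of one hard estimation problem.

### B.1 The construction

**Lemma 2.** *Fix $r$ and $\eta$, and let $n=n(r,\eta)$. There is a finitely supported distribution $\pi$ on fields with $\nu_r(g)\le1/(8\eta)$ and $\|\bar g\|\le1$, under which every estimator with budget $n-1$ comes within $1/16$ of $\bar g$ with probability less than $3/4$.*

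*Proof.* Choose a dimension in which budget $n-1$ is insufficient. Suppose that, for every finitely supported distribution on admissible fields, some estimator with this budget has error at most $\eta/2$ with probability at least $3/4$.

On a finite set of fields, the deterministic estimators have finitely many vectors of success probabilities. By the minimax theorem, one randomized estimator succeeds with probability at least $3/4$ on each field of the set. Project its output onto the ball of radius $8\eta$, and round to a fixed finite $\eta/2$-net of that ball. A successful output now has error at most $\eta$.

An estimator with outputs in the net assigns to each history a distribution on the finitely many affordable actions and outputs. These estimators form a product of simplices, which is compact. The success probability on a given field is a polynomial in finitely many coordinates, and hence continuous.

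By the finite intersection property, one estimator succeeds on all admissible fields. This contradicts the choice of dimension. So some finitely supported distribution is hard at accuracy $\eta/2$. Divide its fields by $8\eta$. ∎

Let $M\ge240$ be even, and let $D=\lceil128\ln(8M^2n)\rceil$. Draw $MD$ independent *copies* $g_k^l\sim\pi$, and set

$$
g_k=D^{-1/2}\big(g_k^1\oplus\dots\oplus g_k^D\big),\qquad\theta_k=\bar g_k,\qquad k=1,\dots,M .
$$

We write $g_{k,i}$ for entry $i$ of the field $g_k$. Then

$$
\|\theta_k\|\le1,\qquad\nu_r(g_k)\le\gamma_0/(8\eta), \tag{4}
$$

where $\gamma_0=1$ in the quadratic case. In general $\gamma_0=\sqrt D$, by the triangle inequality.

Fix a nonincreasing $C^\infty$ function $\phi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $x=(x_1,\dots,x_M)$, with each $x_k$ in the space of $\theta_k$, put $b_0=1$ and

$$
\begin{aligned}
a_k&=\phi(128\|x_k-\theta_k\|), & b_k&=\phi(256\|x_k-\theta_k\|), & \chi_k&=\phi\Big(1+\sum_{j\ge k}a_j^2\Big),\\
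u_k&=\phi(\|x_k\|-2), & w_k&=\tfrac12(\|x_k\|-2)_+^2, & U_k&=\tfrac12\|x_k\|^2-\langle\theta_k,x_k\rangle-12 .
\end{aligned}
$$

Let $\Psi_k(x)=\chi_kb_{k-1}u_k\,x_k$, and define

$$
F=\sum_{k=1}^M\big(w_k+b_{k-1}u_kU_k\big),\qquad F_i=F-\sum_{k=1}^M\langle g_{k,i}-\theta_k,\Psi_k\rangle .
$$

Then $\sum_ip_iF_i=F$. Fix a point $x^0$ whose blocks all have norm $4$. We say that $x$ **hits** block $k$ if $\|x_k-\theta_k\|\le1/64$.

### B.2 Properties of the construction

**Lemma 3.** *The following statements hold with a universal constant $K_1$.*

*(a) $\nabla F$ is $K_1$-Lipschitz, and $F(x^0)-F^*\le15M$.*

*(b) If $\|x_k-\theta_k\|>1/256$ for some $k$, then $\|\nabla F(x)\|\ge1/256$.*

*(c) $F-F^*\le K_1M\|\nabla F\|^2$ everywhere. If $x$ hits no block $j\ge M/2$, then $F(x)-F^*\ge6M$.*

*(d) The field $H(x)=(\nabla F_i(x))_i$ is constant at $x=x^0$, and*

$$
\nu_r\big(H(x)-H(x')\big)\le K_1(\gamma_0/\eta)\min(1,\|x-x'\|).
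$$

*(e) If $x$ hits no block $j\ge k$, then near $x$ the function $F_i$ is given by a formula that involves only $g_1,\dots,g_{k-1}$ and $g_{k,i}$.*

*Proof.* (a) Each $w_k$ is half the squared distance to a ball, so its gradient is $1$-Lipschitz. Each $b_{k-1}u_kU_k$ has bounded first and second derivatives and depends on two adjacent blocks. This gives the Lipschitz bound.

When $\|x_k\|\le4$, we have $-12-\frac12\|\theta_k\|^2\le U_k\le0$. Thus summand $k$ of $F$ is always at least $-12-\frac12\|\theta_k\|^2$. All summands attain these minima at $\theta=(\theta_1,\dots,\theta_M)$. Since $F(x^0)=2M$, the gap is at most $15M$.

(b) Take the first such $k$, so that $b_{k-1}=1$. Then

$$
\nabla_{x_k}F=\nabla w_k+U_k\nabla u_k+u_k(x_k-\theta_k)+u_{k+1}U_{k+1}\nabla b_k ,
$$

with the last term absent if $k=M$.

The first two terms are nonnegative multiples of $x_k$, and they vanish unless $\|x_k\|\ge2$. The last two are nonnegative multiples of $x_k-\theta_k$. All four therefore have a nonnegative component along $x_k-\theta_k$.

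If $\|x_k\|\le3$, the third component exceeds $1/256$. If $\|x_k\|>3$, the first is at least $(\|x_k\|-1)/(\|x_k\|+1)\ge1/2$.

(c) If every block is within $1/256$ of its target, then $F-F^*=\frac12\|x-\theta\|^2=\frac12\|\nabla F\|^2$.

Otherwise, put $w=\sum_kw_k$. We have $\|\nabla w\|^2=2w$ and $\|\nabla(F-w)\|^2=O(M)$. Hence

$$
F-F^*\le w+13M\le\|\nabla F\|^2+O(M),
$$

and (b) completes the first claim.

For the second claim, $b_{k-1}=0$ for all $k>M/2$. Each of these $M/2$ summands is nonnegative, and so exceeds its minimum by at least $12$.

(d) Put $Z_k=\sum_{j\ge k}a_j^2$. Its Hessian is block diagonal and bounded. Where $Z_k\le1$,

$$
\|\nabla Z_k\|^2=4\sum_{j\ge k}a_j^2\|\nabla a_j\|^2=O(1).
$$

Where $Z_k\ge1$, the function $\chi_k$ and all its derivatives vanish. So the first two derivatives of $\Psi_k$ are bounded in operator norm, independently of $M$.

At any given point, at most one $\Psi_k$ has a nonzero derivative of order one or two. To see this, take the largest such $k$ and suppose that $k\ge2$. The point lies in the support of $b_{k-1}$, so $a_{k-1}=1$. Then $Z_j\ge1$ for all $j<k$, and the derivatives of these $\Psi_j$ vanish.

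It follows that $\sum_k\|\Psi_k'\|$ and $\sum_k\|\Psi_k''\|$ are bounded. Integrating along a segment gives

$$
\sum_k\|\Psi_k'(x)-\Psi_k'(x')\|=O\big(\min(1,\|x-x'\|)\big).
$$

Up to a constant field, $H(x)$ equals $-\sum_k\Psi_k'(x)^{\top}g_k$. The bound now follows from (4) and the definition of a dispersion. At $x^0$, every $u_k$ vanishes together with its gradient, so $H(x^0)$ is constant.

(e) Near $x$ we have $a_j=b_j=0$ for $j\ge k$, and $\chi_k=1$. The terms of $F_i$ with index $j>k$ reduce to $w_j$. Those with index $j<k$ involve only $g_1,\dots,g_{k-1}$. In the terms with index $k$, the mean $\theta_k$ cancels, leaving

$$
w_k+b_{k-1}u_k\Big(\tfrac12\|x_k\|^2-\langle g_{k,i},x_k\rangle-12\Big). \qquad ∎
$$

### B.3 The main proof

**Step 1: the chain is expensive.** We claim that a method with budget less than $Mn/28$, applied to $(F_i)$, has probability at least $3/4$ of returning a point that hits no block $j\ge M/2$.

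Extend the method so that it names its output in one more call and then keeps making arbitrary calls. Run it against a simulated oracle that works in stages. In stage $k$, the history includes the fields $g_1,\dots,g_{k-1}$. Each call adds $S$ and $(g_{k,i})_{i\in S}$ to the history, and is answered by the formula of Lemma 3(e). With the same random draws, the real and simulated runs agree until a point named in some stage $k$ hits a block $j\ge k$.

The ends of the stages, defined below, depend only on the history. Conditioning on a history therefore fixes some entries of each copy and imposes nothing else. So the copies of $g_k,\dots,g_M$ remain independent. Each has the law $\pi$ conditioned on its own revealed entries.

Suppose that the cost spent so far in stage $k$ is $t$. Let $V^l$ be the largest conditional probability with which an estimator can come within $1/16$ of $\bar g_k^l$, using a further budget of $n-1-t$. Set $V^l=0$ if $t\ge n$.

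Such an estimator could take the method's next action, if affordable, and then continue optimally. Hence each $V^l$ is a nonnegative supermartingale during the stage. So is their average $\bar V$. By Lemma 2, $\bar V<3/4$ at the start of the stage.

End the stage after the first call at which $t\ge n$ or $\bar V\ge7/8$. Call the stage *long* in the first case. By the maximal inequality, $\bar V$ reaches $7/8$ with probability at most $6/7$. Each stage is thus long with conditional probability at least $1/7$. By the Chernoff bound, at least $M/28$ of the first $M/2$ stages are long, except with probability $e^{-M/112}\le1/8$. On this event, the method names its output in a stage $k\le M/2$.

It remains to bound the probability of a hit. Consider a point $x$ named in stage $k$ and a block $j\ge k$. Write $x_j=D^{-1/2}(y^1,\dots,y^D)$. A hit means that

$$
\frac1D\sum_{l=1}^D\|y^l-\bar g_j^l\|^2\le\frac1{64^2}.
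$$

This forces $\|y^l-\bar g_j^l\|\le1/16$ for at least $15D/16$ values of $l$.

Given the history and the named point, these $D$ events are independent. If $j=k$, their average probability is at most $\bar V<7/8$, because an estimator may stop at once. If $j>k$, it is less than $3/4$ by Lemma 2. Hoeffding's inequality bounds the probability of a hit by $e^{-D/128}$.

Each stage contains at most $n$ calls, so the first $M/2$ stages name at most $Mn$ points. The probability of any such hit is at most $M^2ne^{-D/128}\le1/8$. This proves the claim.

**Step 2: scaling.** For Theorem 2, fix $r\in[\varepsilon/L,\Delta/\varepsilon]$ and put $\lambda=\Delta/(\varepsilon r)\in[1,L\Delta/\varepsilon^2]$. Let $M$ be the least even integer that is at least $c_1\lambda+240$, where $c_1$ is a small constant. Set

$$
K_2=\max(257,\sqrt{2K_1}),\qquad s=K_2\varepsilon,\qquad \rho=\frac{\Delta}{15Ms}.
$$

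Use the construction with $\eta=K\gamma\varepsilon$, and define

$$
J_i(W)=s\rho\,F_i(x^0+W/\rho).
$$

By Lemma 3(a), the initial gap is at most $\Delta$. The smoothness constant of $J$ is at most $K_1s/\rho=15K_1K_2^2M\varepsilon^2/\Delta$. This is at most $L$ when $c_1$ is small and $L\Delta/\varepsilon^2$ is large. So A1 holds.

Next, $r/\rho=15K_2M/\lambda=O(1)$. Also $M=O(Q(\varepsilon))$ and $n\le Q(\varepsilon)$, so $\gamma_0=O(\gamma)$. If $K$ is large enough, Lemma 3(d) gives

$$
\nu_r\big(G(W)-G(W')\big)\le\min(1,t/r)\quad\text{whenever }\|W-W'\|\le t. \tag{5}
$$

By (2), $\nu_t\le\max(1,r/t)\,\nu_r$. Thus (5) implies the difference condition of A2 at every scale $t$. The field $G(0)$ is constant, so A2 holds.

By Step 1 and Lemma 3(b), a method with budget less than $Mn/28$ has probability at least $3/4$ of returning a point with gradient norm at least $s/256>\varepsilon$. Therefore

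$$
\mathcal T(\varepsilon)\ge\frac{Mn}{28}\ge c\,\frac{\Delta}{\varepsilon r}\,n(r,K\gamma\varepsilon).
$$

For Theorem 3, take instead $\lambda=\varepsilon/(\mu r)\in[1,L/\mu]$ and $\rho=\zeta/(Ms)$. The initial gap is at most $15\zeta\le\Delta$. The smoothness constant is at most $K_1K_2^2M\mu\le L$. Again $r/\rho=O(1)$, so A2 holds as before. By Lemma 3(c),

$$
J-J^*\le\frac{K_1\zeta}{s^2}\|\nabla J\|^2\le\frac{\|\nabla J\|^2}{2\mu},
$$

which is A3. On the event of Step 1, the output has gap at least $6Ms\rho=6\zeta$. This gives the supremum term of $Q_{\rm PL}$.

**Step 3: the remaining terms.** For a $(*,\varepsilon)$-admissible field $g$, take

$$
J_i(W)=\tfrac L2\|W\|^2+\langle g_i,W\rangle .
$$

Gradient differences are constant fields, and the gap is at most $32\varepsilon^2/L\le\Delta$. If $\hat W$ is $\varepsilon$-stationary, then $-L\hat W$ is within $\varepsilon$ of $\bar g$. Hence $\mathcal T(\varepsilon)\ge n(*,\varepsilon)$, which completes Theorem 2.

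Now use $\mu$ in place of $L$, with a $(*,2\varepsilon)$-admissible field. The gap is at most $128\zeta\le\Delta$, and a successful output satisfies $\|\mu\hat W+\bar g\|\le\sqrt2\,\varepsilon$. Hence $\mathcal T_{\rm PL}(\zeta)\ge n(*,2\varepsilon)$.

Finally, let $c_2$ be a small constant, let $\eta=3\varepsilon/c_2$, and let $g$ be $(R,\eta)$-admissible. Write $W=(y_0,y)$ with $y_0\in\mathbb R$, put $z=(R/2,0)$, and take

$$
J_i(W)=\mu\|W-z\|^2-c_2\,\phi\big(4\|W-z\|/R\big)\langle g_i,y\rangle .
$$

The map $W\mapsto\phi(4\|W-z\|/R)\,y$ has first derivative $O(1)$, which vanishes at $0$, and second derivative $O(1/R)$. For small $c_2$, (5) therefore holds with $r=R$, and A2 follows.

The second term of $J$ has Hessian norm $O(\varepsilon/R)=O(\mu\sqrt{\zeta/\Delta})$, which is at most $\mu$. So $J$ is $\mu$-strongly convex and $3\mu$-smooth. Its minimizer is $(R/2,\,c_2\bar g/(2\mu))$, which lies in the region where $\phi=1$. The initial gap is at most $\Delta/4+144\zeta\le\Delta$.

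A successful output is within $\sqrt2\,\varepsilon/\mu$ of the minimizer. Then $2\mu\hat y/c_2$ is within $\eta$ of $\bar g$. Hence $\mathcal T_{\rm PL}(\zeta)\ge n(R,\eta)$, which completes Theorem 3. ∎

## C Proofs of Corollaries 2 and 3

A bound on $\nu(G(W))$ for all $W$ is equivalent, up to a factor of two, to the same bound on $G(0)$ and on all differences. Similarly, individual $L$-smoothness is equivalent, up to a factor of two, to $L$-smoothness of $J$ together with $M_\infty(G(W)-G(W'))\le L\|W-W'\|$. Each class in Section 6 thus lies between two classes of the form A1–A2 whose parameters differ by constant factors.

### C.1 Sample sizes

We use the classical random-sign argument of Bakhvalov [21].

**Lemma 4.** *Suppose that each action reveals one index. Let $\psi_1,\dots,\psi_k$ be scalar fields with disjoint supports and means at least $3\eta/\sqrt k$. If $\nu_r(\sum_lt_l\psi_l)\le1$ for all $t\in[-1,1]^k$, then $n(r,\eta)\ge k/25$.*

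*Proof.* We may assume $k\ge25$. Scale each $\psi_l$ down so that its mean equals $3\eta/\sqrt k$, and give it an independent random sign. By Chebyshev's inequality, the sum is admissible with probability at least $55/64$. A valid estimator therefore succeeds with probability greater than $0.64$.

After at most $k/2$ calls, at least $k/2$ signs are unseen. The mean then lies on a lattice of spacing $6\eta/\sqrt k$, and each value has conditional probability at most $2/\sqrt{\pi k}$. An interval of length $2\eta$ has probability at most $(\sqrt k/3+1)\cdot2/\sqrt{\pi k}<0.61$. So $n(r,\eta)>k/2$. ∎

**Stratified data.** Take $\nu_*=\mathrm{sd}_w/\sigma$ and $\nu_r=\max\{\mathrm{sd}/(\delta r),\ \mathrm{sd}_w/\min(\delta_wr,\sigma)\}$. With $m(\eta)=\min(N,\sigma^2/\eta^2)$,

$$
n(*,\eta)\asymp C+m(\eta),\qquad n(r,\eta)\asymp1+\min\Big(C,\frac{\delta^2r^2}{\eta^2}\Big)+\min\Big(m(\eta),\frac{\delta_w^2r^2}{\eta^2}\Big).
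$$

For the upper bounds, use the cheapest of a simple random sample, a stratified sample and a census.

For the lower bounds, apply Lemma 4 twice. First use indicators of $k\le C$ disjoint groups of $\lfloor C/k\rfloor$ classes, with height $\del r$ replaced by an arbitrary height when $r=*$; that is, the height is $\delta r$ for $r>0$. Then use indicators of $k\le N$ disjoint groups of $\lfloor N/k\rfloor$ indices, with height $\min(\delta_wr,\sigma)$, or $\sigma$ when $r=*$. A group of height $u$ has mean at least $u/(2k)$, so every $k\le u^2/(36\eta^2)$ within these ranges is allowed.

**Hölder data.** Let $\nu_*$ be the Hölder constant, let $\nu_r=\max(\nu_*,M_\infty/r)$, and put $m(\eta)=\eta^{-2q/(q+2\beta)}$. One random point from each of $k$ equal subcubes gives root mean square error $O(k^{-1/2-\beta/q})$. Together with simple random sampling, this gives the upper bounds in

$$
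n(*,\eta)\asymp1+m(\eta),\qquad n(r,\eta)\asymp1+\min\big(m(\eta),r^2/\eta^2\big).
$$

For the lower bounds, apply Lemma 4 to tent functions on the subcubes. Take their height to be a small multiple of $\min(k^{-\beta/q},r)$, omitting $r$ in the case $*$.

**Adjustable precision.** Take $\nu_*=\nu_r=\max_i2^i\|g_i-\bar g\|$. One call gives $n=O(1+\eta^{-a})$. Conversely, let $g_i=0$ when $2^{-i}\ge2\eta$, and let all other entries share the value $\pm2\eta$. Finding the sign requires a call of cost $\Omega(\eta^{-a})$.

**Moments.** If the constraint is $M_\alpha(g)\le u$, then $n\asymp1+(u/\eta)^a$. The sample mean gives the upper bound. For $\alpha<2$ this uses the standard inequality $E\|\sum X_l\|^\alpha\le K\sum E\|X_l\|^\alpha$ for independent centred Euclidean vectors.

For $\alpha\ge2$, the dispersion is quadratic and the lower bound follows from Lemma 4. For $\alpha<2$ and $u\ge K\eta$, let $g$ take the common value $\pm2\eta/p$ on a set of mass $p$, and zero elsewhere. Then $M_\alpha(g)\le4\eta p^{-1/a}$, which is at most $u$ for a suitable $p\asymp(\eta/u)^a$. Uniform sampling needs $\Omega(1/p)$ draws to find the sign.

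### C.2 From sample sizes to complexities

All the estimators above achieve expected error $\eta$ at the stated order of cost, without any bound on the mean. Theorem 1 therefore applies directly, and Markov's inequality gives success probability $3/4$.

Suppose first that the sample size is of order $1+(u/\eta)^a$ at every scale. Take $r=\varepsilon/L$ in Theorem 2, and $\varepsilon_j\asymp\varepsilon2^{-j/(2a)}$ in (3). Both give the cost $(1+(u/\varepsilon)^a)L\Delta/\varepsilon^2$.

In the remaining cases, the sample size is of order $1$ plus one or two terms of the form $\min\{m(\eta),(\delta r/\eta)^a\}$. Here $a\ge2$, $\delta\le L$, $m(\eta/t)\le t^am(\eta)$ for $t\ge1$, and $n(*,\eta)=\Omega(m(\eta))$. For each such term, put

$$
m=m(\varepsilon),\qquad \hat r=\frac{\varepsilon m^{1/a}}{\delta},\qquad P=\frac{m\Delta}{\varepsilon\hat r}=\frac{\delta\,m^{1-1/a}\Delta}{\varepsilon^2}.
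$$

If $\hat r\in[\varepsilon/L,\Delta/\varepsilon]$, Theorem 2 at $r=\hat r$ gives the lower bound $\Omega(P)$. If $\hat r$ is larger, then $P\le m$. If it is smaller, then $m<1$ and $P\le L\Delta/\varepsilon^2$. Theorem 2 also gives $\Omega(m+L\Delta/\varepsilon^2)$, so the lower bound holds in every case. For moments of order $\alpha<2$, these lower bounds lose a power of $\gamma$.

For the upper bound, let $t_j=\max(r_j/\hat r,\hat r/r_j)$. Choose $\varepsilon_j$ to be a small multiple of $\varepsilon t_j^{-1/(2a)}$, taking the larger value when there are two terms. The errors are summable as required by (3). The term in question contributes $O(Pt_j^{-1}t_j^{1/2})$ at level $j$, and hence $O(P)$ in total. The constant term contributes $O(T)$, and the initial estimate contributes $O(1+m)$.

This proves the statements about $\mathcal T$. The PL statement follows by substituting the same sample sizes in Theorem 3. ∎
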